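\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PL}{\mathsf{PL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sJ}{\mathsf{J}}
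\newcommand{\sx}{\mathsf{x}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sor}{\mathsf{o}}

\title{Thomason and Blok Theorems for Probability Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of formulas of probability logic ($\PL$) defines the class of Markov processes in which it holds under all measurable valuations. We prove that the resulting relation of frame consequence between formulas is $\Pi^1_2$-complete, already for one fixed axiom. We also prove that every definable class, except the empty class and the class of all processes, is defined by continuum many incomplete logics. These logics stay incomplete when infinitary substitutions are allowed, together with all rules with countably many premises that preserve validity in models. If such a class is defined by a single formula, then the set of formulas defining it is $\Pi^1_2$-complete.

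As applications, we show that closure under ultrafilter extensions, the hypothesis of the Goldblatt-Thomason theorem for $\PL$, is a $\Pi^1_2$-hard property of the defining formula, and that frame consequence over Harsanyi type spaces is decidable for one agent but $\Pi^1_2$-complete for two.
\end{abstract}

\section{Introduction}

Probability logic is the modal logic of Markov processes. For each rational $r\in[0,1]$ it has an operator $L_r$, and $L_r\varphi$ says that the next state satisfies $\varphi$ with probability at least $r$. The logic of the class of all Markov processes is well understood. It is decidable, and it has complete calculi, several of which use rules with countably many premises \cite{FH,HM,Zhou09,Goldblatt,KMP}. There are also completeness theorems for Harsanyi type spaces \cite{HM,Zhou14} and for dynamic and infinitary extensions of the language \cite{CP}.

Chopoghloo, Pourmahdian and Zoghifard \cite{CPZ} recently studied the classes of Markov processes defined by arbitrary axioms. Building on the duality of \cite{KLMP}, they gave a Goldblatt-Thomason theorem, which describes the definable classes among those closed under ultrafilter extensions. Their work leads to three questions. What follows from a given axiom? Can its consequences be derived, at least with infinitary rules? And can one recognize which class an axiom defines, or whether that class satisfies their closure hypothesis?

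For Kripke frames the corresponding theory is classical. Thomason \cite{Thomason} reduced second-order logic to frame consequence. Blok \cite{Blok} showed that a modally definable class of frames is defined either by one normal logic or by continuum many, and that for consistent logics the first case occurs exactly for the union-splittings. His theorem has been extended to several algebraic semantics \cite{Litak,HL}. Chagrov's simulations of counter machines show that many properties of axioms are undecidable; see \cite{CZ}, and \cite{Takahashi} for the connection with union-splittings.

These results do not transfer directly to Markov processes. A process may have no atoms, and only its measurable sets are available as values of variables. Furthermore, every process maps onto the one-point process, so formulas without variables distinguish no states. They therefore cannot be used, as they are in the classical encodings, to name the parts of a structure.

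In this paper we answer the three questions. Call a definable class \emph{nontrivial} if it is neither empty nor the class of all Markov processes.
\begin{enumerate}
\item Frame consequence between formulas is $\Pi^1_2$-complete, and so is the set of consequences of a certain single axiom (Theorem~\ref{thm:thomason}). It is thus highly undecidable, but strictly simpler than its counterpart for Kripke frames.
\item If a nontrivial class is defined by a single formula, then the set of formulas defining it is $\Pi^1_2$-complete. For the two trivial classes this set is decidable (Theorem~\ref{thm:rice}). Closure of the defined class under ultrafilter extensions can fail, and is $\Pi^1_2$-hard (Proposition~\ref{prop:ue}).
\item Each trivial class is defined by one logic, and each nontrivial definable class by continuum many (Theorem~\ref{thm:blok}). This holds although we allow derivations to use infinitary substitutions and every rule with countably many premises that preserves validity in models.
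\end{enumerate}
We also show that frame consequence over Harsanyi type spaces is decidable for one agent and $\Pi^1_2$-complete for two (Theorem~\ref{thm:har}). Zhou \cite{Zhou14} separated these two cases by the cardinalities of canonical spaces for restricted languages.

The upper bound comes from a reduction to standard Borel processes. For the lower bounds we build countable Markov chains in which the counters of a machine can be defined from \emph{any} nonempty proper set of states. Several ingredients are borrowed. Simulating machines follows Chagrov, and attaching the simulation to a finite countermodel follows Blok. Our machines use random assignment, as studied by Apt and Plotkin \cite{AP}. Counter machines also underlie the high undecidability of satisfiability in the temporal logic PCTL \cite{CK}. Our incompleteness proof evaluates formulas modulo a $\sigma$-ideal, as in the Loomis-Sikorski semantics of \cite{BGM}, with an ideal obtained from Novikov's inseparable coanalytic sets. We know of no earlier determination of the complexity of frame consequence, or of the degrees of incompleteness, for $\PL$.

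The paper is organized as follows. Section~\ref{sec:pre} fixes notation and collects elementary facts. Section~\ref{sec:con} contains the reduction to Borel processes and the coding of machines. The main theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:har} treats Harsanyi type spaces.

\section{Preliminaries}\label{sec:pre}

Fix a countably infinite set $\mathbb{P}$ of variables and put $\mathbb{Q}_0=\mathbb{Q}\cap[0,1]$. The \emph{formulas} of $\PL$ are given by
\[\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid L_r\varphi\qquad(p\in\mathbb{P},\ r\in\mathbb{Q}_0).\]
\emph{Infinitary formulas} may also contain countable conjunctions. Unless we say otherwise, formulas are finitary.

\begin{definition}
A \emph{Markov process} is a triple $\fP=\langle\Omega,\Sigma,T\rangle$, where $\langle\Omega,\Sigma\rangle$ is a nonempty measurable space, each $T(w)=T(w,\cdot)$ is a probability measure on $\Sigma$, and each $T(\cdot,A)$ is measurable. A \emph{model} $\fM=\langle\fP,v\rangle$ adds a valuation $v:\mathbb{P}\to\Sigma$. The truth sets $\sem{\varphi}$ are defined by $\sem{p}=v(p)$, the Boolean clauses, and
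\[\sem{L_r\varphi}=F_r(\sem{\varphi}),\qquad\text{where } F_r(A)=\{w\mid T(w,A)\geq r\}.\]
A formula is \emph{valid in a model} if it is true at every state. It is \emph{valid at a state} of $\fP$ if it is true there under every valuation, and \emph{valid in $\fP$} if it is valid at every state. It is \emph{valid} if it is valid in every process.
\end{definition}

If $V\subseteq[0,1]$ is a finite union of intervals with rational endpoints, possibly degenerate, then $P_V\varphi$ denotes a Boolean combination of formulas $L_r\varphi$ and $L_r\neg\varphi$ expressing $T(w,\sem{\varphi})\in V$. We write $T^n$ for the $n$-step kernel, with $T^0(w)$ the point mass at $w$. Thus the $n$-fold iterate $L_1^n\varphi$ is true at $w$ if and only if $T^n(w,\sem{\varphi})=1$. A state $w$ is \emph{absorbing} if $T(w)=T^0(w)$.

\begin{definition}
A set $\Gamma$ of formulas \emph{defines} the class $\cC_\Gamma$ of processes in which all its members are valid. Such classes are called \emph{P-definable}. We say that $\psi$ is a \emph{frame consequence} of $\Gamma$, and write $\Gamma\Vdash\psi$, if $\cC_\Gamma\subseteq\cC_\psi$.
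\end{definition}

Since our results on derivability are negative, we adopt a very generous notion of derivation.

\begin{definition}\label{def:logic}
A set $\Lambda$ of infinitary formulas is \emph{closed} if:
\begin{itemize}
\item it is closed under substitution of infinitary formulas for variables;
\item whenever $\Theta\subseteq\Lambda$ is countable, and $\theta$ is valid in every model in which all members of $\Theta$ are valid, we have $\theta\in\Lambda$.
\end{itemize}
We write $\Gamma\vdash\psi$ if $\psi$ lies in every closed set containing $\Gamma$. A \emph{logic} is a set $\Lambda$ of finitary formulas that contains every finitary $\psi$ with $\Lambda\vdash\psi$. It is \emph{complete} if it contains every finitary $\psi$ with $\Lambda\Vdash\psi$.
\end{definition}

The second clause covers all valid formulas, modus ponens, necessitation, and the Archimedean and countable additivity rules of \cite{Zhou09,Goldblatt,KMP}. The infinitary formulas valid in a given process form a closed set, so $\Gamma\vdash\psi$ implies $\Gamma\Vdash\psi$.

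A \emph{morphism} $f:\fP\to\fP'$ is a measurable map with $T'(f(w),A)=T(w,f^{-1}(A))$ for all $w$ and $A$. The zigzag morphisms of \cite{CPZ} are the surjective ones. A nonempty $\Omega'\in\Sigma$ with $T(w,\Omega')=1$ for all $w\in\Omega'$ carries a \emph{sub-process}, whose inclusion is a morphism.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let $f:\fP\to\fP'$ be a morphism. A formula is true at $f(w)$ under $v'$ if and only if it is true at $w$ under the valuation $p\mapsto f^{-1}(v'(p))$. Hence validity at $w$ implies validity at $f(w)$. The converse holds if $f$ is the inclusion of a sub-process.
\item A formula valid at some state of some process is valid at all absorbing states of all processes.
\item If $\varphi$ and $\psi$ share no variables, then $\varphi\vee\psi$ is valid at $w$ if and only if $\varphi$ or $\psi$ is valid at $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
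Part 1 is an induction on formulas. For its last claim, note that every valuation on a sub-process is a pullback. For Part 2, the constant map from any process to an absorbing state is a morphism. For Part 3, two refuting valuations on disjoint sets of variables can be combined.
\end{proof}

\begin{definition}
A probability measure $\mu$ on $\Sigma$ is \emph{adapted to} $w$ if, for every $\mu$-null $A\in\Sigma$, we have $w\notin A$ and $T(y,A)=0$ for $\mu$-almost all $y$.
\end{definition}

\begin{lemma}\label{lem:null}
The measure $\mu_w=\sum_{n\geq0}2^{-n-1}T^n(w)$ is adapted to $w$. If $\mu$ is adapted to $w$ and two valuations agree up to $\mu$-null sets, then so do the truth sets of every formula, and the same formulas are true at $w$ under both.
\end{lemma}
\begin{proof}
The first claim holds because $T^0(w,A)$ and $\int T(y,A)\,d\mu_w(y)$ are both at most $2\mu_w(A)$. If $\mu$ is adapted and $A\triangle B$ is null, then $T(y,A)=T(y,B)$ for almost all $y$, so $F_r(A)\triangle F_r(B)$ is null. The second claim follows by induction, since no null set contains $w$.
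\end{proof}

We need the finite model property (see, e.g., \cite{Zhou14}) in the following form.

\begin{lemma}\label{lem:tree}
Let $\gamma$ be a formula of modal depth $d$ that is not valid. There is a finite tree $F$ with all leaves at depth $d$, with a positive rational probability distribution on the children of each inner node, and with a valuation, such that $\gamma$ is false at the root however these data are extended to a model on a countable set with all subsets measurable.
\end{lemma}
\begin{proof}
We show by induction on $d$ that, for every state $w$ of a model and every finite set $\Phi$ of formulas of depth at most $d$, there is such a tree whose root agrees with $w$ on $\Phi$. The root receives the variables true at $w$, which suffices if $d=0$.

If $d>0$, let $\Phi'$ be the set of arguments of the outermost modal subformulas in $\Phi$. Divide $\Omega$ into finitely many nonempty cells according to the truth values of $\Phi'$, and take a tree for $\Phi'$ and one state of each cell. The probabilities that $T(w)$ gives to the cells are nonnegative, sum to $1$, and satisfy one strict or weak linear inequality for each outermost modal subformula. This system has rational coefficients, so it has a rational solution. Attach the trees below the root with these weights, omitting those of weight $0$.
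\end{proof}

We identify subsets of $\N$ with elements of $2^\N$ and put $I\oplus Z=\{2j\mid j\in I\}\cup\{2j+1\mid j\in Z\}$. The classes $\Pi^1_1$, $\Sigma^1_2$ and $\Pi^1_2$ are lightface, and hardness refers to recursive many-one reductions. For descriptive set theory we refer to \cite{Kechris,Moschovakis}.

\section{Some Model-Theoretic Constructions}\label{sec:con}

\subsection{Reduction to Borel Processes}

We begin with a fixed process on Cantor space that receives a morphism from every model. It is a variant of the canonical spaces of \cite{HS,KMP}.

Call the variables and the formulas $L_r\theta$ \emph{basic}. Let $K$ be the set of all truth assignments to basic formulas, identified recursively with $2^\N$. Each formula $\theta$ is a Boolean combination of basic ones, so it determines a clopen set $[\theta]\subseteq K$. Every clopen set arises in this way. For $z\in K$ put
\[m_z(\theta)=\sup\{r\in\mathbb{Q}_0\mid z\in[L_r\theta]\},\qquad\text{where }\sup\emptyset=0.\]
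If $[\theta]\mapsto m_z(\theta)$ is a well-defined finitely additive probability on the clopen sets, then by compactness it extends to a unique Borel probability measure $\tau(z)$. Otherwise let $\tau(z)$ be the point mass at $z$. For clopen $O$, the relation $\tau(z,O)\geq r$ is arithmetical in $z$, $O$ and $r$. In particular $\tau$ is a Markov kernel on the Borel sets. We denote the resulting process by $\fK$, and put $v_K(p)=[p]$.

\begin{lemma}\label{lem:desc}
For every model $\langle\fP,v\rangle$ there is a morphism $f:\fP\to\fK$ along which $v$ is the pullback of $v_K$.
\end{lemma}
\begin{proof}
Let $f(w)$ record the truth values of the basic formulas at $w$. Then $f^{-1}([\theta])=\sem{\theta}$, so $f$ is measurable and $m_{f(w)}(\theta)=T(w,f^{-1}([\theta]))$. Hence $\tau(f(w))$ is the image of $T(w)$ under $f$.
\end{proof}

Enumerate the clopen sets recursively as $O_0,O_1,\dots$. For $c\subseteq\N$ put
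\[E_c=\bigcup_i\ \bigcap_{j:\,\langle i,j\rangle\in c}O_j .\]
These are exactly the $F_\sigma$ subsets of $K$. Let $v_c$ be the valuation that sends the $i$-th variable to $E_{c_i}$, where $c_i=\{j\mid\langle i,j\rangle\in c\}$.

\begin{lemma}\label{lem:sat}
From a formula $\theta$ one can compute an arithmetical definition of the set of pairs $(c,z)$ such that $\theta$ is true at $z$ under $v_c$. Moreover, $\theta$ is valid at $z$ if and only if it is true at $z$ under every $v_c$.
\end{lemma}
\begin{proof}
For the first claim we use induction on $\theta$. Only the step for $L_r$ needs an argument. Let $A\subseteq2^\N\times K$ be given in prenex form with a recursive matrix, and let $A_c$ denote its section at $c$. The arithmetical classes are effectively closed under bounded quantification. So we can successively write the existential quantifiers as increasing unions and the universal ones as decreasing intersections. The sections of the remaining recursive matrix are clopen sets, computable from $c$ and the numerical parameters. By continuity of measures, $\tau(z,A_c)$ is obtained from the measures of these clopen sets by finitely many suprema and infima over $\N$. Thus $\tau(z,A_c)\geq r$ is arithmetical, uniformly in the definition of $A$.

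For the second claim, every Borel set differs from an $F_\sigma$ set by a $\mu_z$-null set. Now apply Lemma~\ref{lem:null}.
\end{proof}

\begin{proposition}\label{prop:borel}
For a set $\Gamma$ of formulas and a formula $\psi$, the following are equivalent:
\begin{enumerate}
\item $\Gamma\nVdash\psi$.
\item There are $z\in K$ and an $F_\sigma$ set $E\subseteq K$ such that $\psi$ is false at $z$ under $v_K$, $\tau^n(z,E)=1$ for all $n\geq0$, and every member of $\Gamma$ is valid at every state of $\fK$ lying in $E$.
\item Some process on a standard Borel space validates $\Gamma$ but not $\psi$.
\end{enumerate}
\end{proposition}
\begin{proof}
Assume Part 1. Take a model on a process in $\cC_\Gamma$ in which $\psi$ is false at a state $w$. Let $f$ be as in Lemma~\ref{lem:desc} and put $z=f(w)$. Let $Q$ be the set of states of $\fK$ at which all members of $\Gamma$ are valid. By Lemma~\ref{lem:sat}, $Q$ is coanalytic, and hence universally measurable. By Lemma~\ref{lem:basic}, it contains the range of $f$. As $\mu_z$ is the image of $\mu_w$, every Borel set disjoint from $Q$ is $\mu_z$-null. Therefore $\mu_z(Q)=1$, and inner regularity gives an $F_\sigma$ set $E\subseteq Q$ with $\mu_z(E)=1$. This proves Part 2.

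Assume Part 2, and put $E'=\{y\mid\tau^n(y,E)=1\text{ for all }n\geq0\}$. This is a Borel set with $z\in E'\subseteq E$. If $y\in E'$, then $\tau^{n+1}(y,E)=1$ shows that $\tau^n(y',E)=1$ for $\tau(y)$-almost all $y'$. Hence $\tau(y,E')=1$, so $E'$ carries a sub-process. By Lemma~\ref{lem:basic}, it validates $\Gamma$ but not $\psi$. This proves Part 3, which clearly implies Part 1.
\end{proof}

\begin{corollary}\label{cor:upper}
For recursive sets $\Gamma$, the relation $\Gamma\Vdash\psi$ is $\Pi^1_2$, uniformly in $\psi$ and an index of $\Gamma$.
\end{corollary}
\begin{proof}
Truth of arithmetical formulas with real parameters is $\Delta^1_1$. By Lemma~\ref{lem:sat}, so is the relation ``$\theta$ is true at $z$ under $v_c$''. The condition $\tau^n(z,E)=1$ says that $L_1^np$ is true at $z$ when $p$ denotes $E$. Hence the three requirements in Part 2 above form a $\Pi^1_1$ condition on $z$ and a code of $E$. So Part 2 is $\Sigma^1_2$.
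\end{proof}

\subsection{Coding Programs by Markov Processes}\label{sec:code}

\begin{definition}
A \emph{program} has $k\geq2$ counters and lines $0,\dots,m$. A \emph{configuration} is a pair $(s,\bn)$ of a line and a vector $\bn=(n_1,\dots,n_k)\in\N^k$. Let $\be_1,\dots,\be_k$ be the unit vectors. Each line $s$ carries one of the following instructions, which determines the successors of $(s,\bn)$ relative to an oracle $X\subseteq\N$:
\begin{itemize}
\item $\mathrm{inc}(i,s')$: the successor is $(s',\bn+\be_i)$;
\item $\mathrm{test}(i,s',s'')$: it is $(s',\bn)$ if $n_i=0$, and $(s'',\bn-\be_i)$ otherwise;
\item $\mathrm{ask}(s',s'')$: it is $(s',\bn)$ if $n_1\in X$, and $(s'',\bn)$ otherwise;
\item $\mathrm{guess}(s')$: the successors are the pairs $(s',\bn+t\be_1)$, where $t\in\N$ is the \emph{guessed value};
\item $\mathrm{halt}$: there is no successor.
\end{itemize}
An \emph{$X$-run} is a sequence of successive configurations starting with $(0,\mathbf{0})$.
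\end{definition}

Let $R$ be a recursive relation on pairs of finite sequences. Call $Y\in\N^\N$ a \emph{witness} for $X$ if $R(X{\restriction}j,Y{\restriction}j)$ holds for all $j$, and let $W_R$ be the set of all $X\in2^\N$ without a witness. By Kleene's normal form theorem, every $\Pi^1_1$ subset of $2^\N$ is of the form $W_R$.

\begin{fact}\label{fact:prog}
For each recursive $R$ there is a program such that, for every $X$, the sequences of values guessed along infinite $X$-runs are exactly the witnesses for $X$.
\end{fact}
\begin{proof}
The instructions inc and test suffice to compute all recursive functions \cite{Minsky}. At stage $j$ the program holds codes of $X{\restriction}j$ and $Y{\restriction}j$ in counters other than the first, and halts if $R$ fails for them. Otherwise it loads $j$ into the first counter and asks the oracle. It then empties that counter, guesses $Y(j)$, and updates the codes.
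\end{proof}

For the rest of this section, fix $R$, a program as in Fact~\ref{fact:prog}, and a formula $\gamma$ that is not valid. Let $F$ and $d$ be as in Lemma~\ref{lem:tree}, and let $b\geq2$ be a common denominator of the weights in $F$.

\begin{definition}\label{def:G}
Let $G=F\uplus\{g,h\}\uplus\N^k$. For $X\subseteq\N$, the process $\fG_X=\langle G,\mathcal{P}(G),T_X\rangle$ has the following transitions.
\begin{itemize}
\item The inner nodes of $F$ keep their distributions. Each leaf moves to $g$, and $g$ moves to $h$, with probability $1$.
\item $T_X(h)$ is a fixed distribution that gives positive probability to every state, and probability greater than $1-1/b$ to $g$.
\item A state $\bn\in\N^k$ moves to $\bn+\be_i$ with probability $4^{-i}$, to $\bn-\be_i$ with probability $4^{-k-i}$ if $n_i>0$, and to $\bn+t\be_1$ with probability $4^{-2k-1}2^{-t-1}$ for each $t\in\N$. Probabilities are added when targets coincide. It moves to $g$ with probability $1/2$ if $n_1\in X$, and with probability $1/4$ otherwise. The remaining probability, which is more than $1/6$, goes to $h$.
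\end{itemize}
\end{definition}

By Lemma~\ref{lem:tree}, one fixed valuation refutes $\gamma$ at the root of $F$ in every $\fG_X$.

For $\bn\in\N^k$ and $A\subseteq\N^k$ we have
\begin{equation}\label{eq:digits}
T_X(\bn,A)=\sum_{j=1}^{2k}\varepsilon_j4^{-j}+\lambda\,4^{-2k-1},\qquad\varepsilon_j\in\{0,1\},\ \lambda\in[0,1].
\end{equation}
Here, for $1\leq i\leq k$, the digit $\varepsilon_i$ is $1$ if and only if $\bn+\be_i\in A$, and $\varepsilon_{k+i}$ is $1$ if and only if $n_i>0$ and $\bn-\be_i\in A$. Also, $\lambda>0$ if and only if $\bn+t\be_1\in A$ for some $t\in\N$. Since $\sum_{j'>j}4^{-j'}<4^{-j}$, a number has at most one representation of the form (\ref{eq:digits}). Let $V_j$ be the set of numbers representable with $\varepsilon_j=1$, and $V_*$ the set of those representable with $\lambda>0$. These sets are finite unions of rational intervals. Finally, put $V_0=(0,1/b)\cup(1-1/b,1)$.

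Fix distinct variables $p,q,q',q_0,\dots,q_m$. We use the following abbreviations:
\begin{align*}
\Box\theta&:=L_1^{d+3}\theta, & \theta\preceq\theta'&:=\Box(\theta\to\theta'),\\
\nu&:=\neg\Box p\wedge\neg\Box\neg p, & \mathsf{g}&:=L_1P_{V_0}p,\\
\sN&:=P_{\{1/4,1/2\}}\mathsf{g}, & \sx&:=P_{\{1/2\}}\mathsf{g},\\
\sI_i\theta&:=\sN\wedge P_{V_i}(\sN\wedge\theta), & \sD_i\theta&:=\sN\wedge P_{V_{k+i}}(\sN\wedge\theta),\\
\sJ\theta&:=\sN\wedge P_{V_*}(\sN\wedge\theta), & \sz_i&:=\sN\wedge\neg\sD_i\top,\\
\sor&:=\sz_1\wedge\dots\wedge\sz_k, & \beta_j&:=(\sD_1^j\sor\preceq\sx).
\end{align*}
The next lemma shows that their meaning in $\fG_X$ is the same for all nonempty proper values of $p$.

\begin{lemma}\label{lem:meaning}
Let $v$ be a valuation on $\fG_X$.
\begin{enumerate}
\item $\Box\theta$ is true everywhere if $\sem{\theta}=G$, and nowhere otherwise. In particular, $\nu$ is true everywhere if $\emptyset\neq v(p)\neq G$, and nowhere otherwise.
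\item Suppose that $\emptyset\neq v(p)\neq G$. Then $\sem{\sN}=\N^k$, $\sem{\sor}=\{\mathbf{0}\}$, and
\begin{align*}
\sem{\sx}&=\{\bn\mid n_1\in X\}, & \sem{\sI_i\theta}&=\{\bn\mid\bn+\be_i\in\sem{\theta}\},\\
\sem{\sz_i}&=\{\bn\mid n_i=0\}, & \sem{\sD_i\theta}&=\{\bn\mid n_i>0,\ \bn-\be_i\in\sem{\theta}\},\\
&& \sem{\sJ\theta}&=\{\bn\mid\bn+t\be_1\in\sem{\theta}\text{ for some }t\in\N\}.
\end{align*}
Hence $\beta_j$ is true everywhere if $j\in X$, and nowhere otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Every state reaches $h$ with positive probability in at most $d+2$ steps, and $h$ can move to every state, including itself. So $T_X^{d+3}(w)$ gives positive probability to every state. This proves Part 1.

For Part 2, put $A=v(p)$. Then $T_X(h,A)$ lies in $(1-1/b,1)$ if $g\in A$, and in $(0,1/b)$ otherwise. So $P_{V_0}p$ is true at $h$. It is false at each $w\in F\cup\{g\}$, since there $T_X(w,A)$ is a multiple of $1/b$. Now $g$ moves to $h$ with probability $1$, whereas every other state moves into $F\cup\{g\}$ with positive probability. Therefore $\sem{\mathsf{g}}=\{g\}$.

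The probability of moving to $g$ is $0$ or $1$ on $F\cup\{g\}$, and exceeds $1/2$ at $h$. This gives the claims on $\sN$ and $\sx$. The remaining claims follow from (\ref{eq:digits}).
\end{proof}

\begin{definition}\label{def:delta}
Let $\alpha$ be the conjunction of the following formulas, for $1\leq i,j\leq k$:
\begin{enumerate}
\item[(A1)] $\mathsf{O}(q\wedge q')\preceq\mathsf{O}q$, for $\mathsf{O}\in\{\sI_i,\sD_i,\sJ\}$;
\item[(A2)] $\sD_i\sD_jq\preceq\sD_j\sD_iq$;
\item[(A3)] $(\sN\wedge q)\preceq\sI_i\sD_iq$;
\item[(A4)] $(\sN\wedge q)\preceq\sJ q$ and $\sJ q\preceq\sJ\sD_1q$;
\item[(A5)] $\sD_j\sz_i\preceq\sz_i$, for $j\neq i$;
\item[(A6)] $\sD_j\sx\preceq\sx$ and $\sD_j\neg\sx\preceq\neg\sx$, for $j\neq1$;
\item[(A7)] $\sD_1\sI_1q\preceq q$ and $\sD_1\neg\sI_1q\preceq\neg q$;
\item[(A8)] $(\sor\preceq q)\vee(\sor\preceq\neg q)$.
\end{enumerate}
For each line $s$ of the program, put
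\[
\sigma_s:=\begin{cases}
\sI_iq_{s'}&\text{if $s$ carries }\mathrm{inc}(i,s'),\\
(\sz_i\wedge q_{s'})\vee\sD_iq_{s''}&\text{if $s$ carries }\mathrm{test}(i,s',s''),\\
(\sx\wedge q_{s'})\vee(\neg\sx\wedge q_{s''})&\text{if $s$ carries }\mathrm{ask}(s',s''),\\
\sJ q_{s'}&\text{if $s$ carries }\mathrm{guess}(s'),\\
\bot&\text{if $s$ carries }\mathrm{halt}.
\end{cases}
\]
Finally, define
\[\rho:=(\sor\preceq q_0)\wedge\bigwedge_{s\leq m}(q_s\preceq\sigma_s),\qquad
\delta:=\big(\Box q\to(q\wedge\Box L_1q)\big)\wedge\big(\nu\to(\alpha\wedge\neg\rho)\big).\]
\end{definition}

The valuations on $G$ form the Polish space $2^{\mathbb{P}\times G}$. By induction, truth of an infinitary formula at a given state of $\langle\fG_X,v\rangle$ is a Borel condition on $(X,v)$. As $G$ is countable, so is its validity in that model.

\begin{lemma}\label{lem:intended}
If $\delta$ is not valid in the model $\langle\fG_X,v\rangle$, then $X$ has a witness, which can be chosen as a Borel function of such pairs $(X,v)$. In particular, $\fG_X$ validates $\delta$ for every $X\in W_R$.
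\end{lemma}
\begin{proof}
By Lemma~\ref{lem:meaning}(1), the first conjunct of $\delta$ is true everywhere. So the second one fails, and $\emptyset\neq v(p)\neq G$. Each of (A1)--(A8) is then immediate from Lemma~\ref{lem:meaning}(2). Hence $\rho$ is true.

By the same lemma, this means that $\mathbf{0}\in v(q_0)$, and that every configuration $(s,\bn)$ with $\bn\in v(q_s)$ has a successor with the same property. Start at $(0,\mathbf{0})$ and always pass to such a successor, choosing the least possible value at each guess. The result is an infinite $X$-run that depends in a Borel way on $(X,v)$. Its guessed values form a witness.
\end{proof}

The key point is a converse that holds in every Markov process.

\begin{proposition}\label{prop:decode}
Let $w$ be a state of an arbitrary Markov process.
\begin{enumerate}
\item If $w$ is absorbing, then $\delta$ and $\neg\nu$ are valid at $w$.
\item If $\delta$ is valid at $w$ and $w$ is not absorbing, then $\nu$ is true at $w$ under some valuation.
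\item If $\delta$ is valid at $w$ and $\nu$ is true at $w$ under $v$, then the set
\[X=\{j\in\N\mid\beta_j\text{ is true at $w$ under }v\}\]
belongs to $W_R$.
\end{enumerate}
\end{proposition}
\begin{proof}
At an absorbing state, $L_1\theta$ and $\theta$ have the same truth value. This gives Part 1.

Now let $\delta$ be valid at $w$, and put $\mu=T^{d+3}(w)$. The first conjunct of $\delta$ says that $\mu(A)=1$ implies $w\in A$ and $\mu(F_1(A))=1$. Thus $\mu$ is adapted to $w$.

If no valuation makes $\nu$ true at $w$, then $\mu$ takes only the values $0$ and $1$. In that case every measurable $A$ containing $w$ has $\mu(A)=1$. Then $\mu(F_1(A))=1$, so $w\in F_1(A)$, that is, $T(w,A)=1$. Hence $w$ is absorbing, which proves Part 2.

For Part 3, keep $v(p)$ fixed, and let $\mathbb{A}$ be the $\sigma$-complete Boolean algebra of measurable sets modulo $\mu$-null sets. By Lemma~\ref{lem:null}, the formulas $\sN,\sx,\sz_i,\sor$ denote elements of $\mathbb{A}$, and $\sI_i,\sD_i,\sJ$ denote operations on $\mathbb{A}$. Truth of $\preceq$ at $w$ is the order of $\mathbb{A}$. Since $\nu$ depends only on $p$, the formula $\alpha\wedge\neg\rho$ is true at $w$ whatever values the other variables take. So (A1)--(A8) hold for all $q,q'\in\mathbb{A}$, and no elements $q_0,\dots,q_m\in\mathbb{A}$ satisfy all the inequalities in $\rho$.

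By (A1) the operations are monotone, and by (A2) the $\sD_i$ commute. Put
\[a_\bn=\sD_1^{n_1}\cdots\sD_k^{n_k}\sor\qquad(\bn\in\N^k).\]
Then $a_\bn\leq\sN$ and $\sD_ia_\bn=a_{\bn+\be_i}$.

\medskip\noindent
\textbf{Claim 1:} $a_\bn\leq\sI_ia_{\bn+\be_i}$, and $a_\bn\leq\sJ a_{\bn+t\be_1}$ for all $t\in\N$. If $n_i=0$, then $a_\bn\leq\sz_i$.

\medskip\noindent
The first inequality is (A3), and the second follows from (A4) by induction on $t$. The third follows from $\sor\leq\sz_i$ by monotonicity and (A5).

\medskip\noindent
\textbf{Claim 2:} $a_\bn\leq\sx$ if $n_1\in X$, and $a_\bn\leq\neg\sx$ otherwise.

\medskip\noindent
Call $a\in\mathbb{A}$ \emph{decisive} if for every $q\in\mathbb{A}$ we have $a\leq q$ or $a\leq\neg q$. By (A8), $\sor$ is decisive. If $a$ is decisive, then $a\leq\sI_1q$ or $a\leq\neg\sI_1q$, and (A7) gives $\sD_1a\leq q$ or $\sD_1a\leq\neg q$. So every $a_{j\be_1}$ is decisive. By definition, $j\in X$ if and only if $a_{j\be_1}\leq\sx$. This proves the claim for $\bn=j\be_1$. The general case follows by monotonicity and (A6).

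\medskip
Suppose that $X\notin W_R$, and take an infinite $X$-run. Put
\[q_s=\bigvee\{a_\bn\mid(s,\bn)\text{ occurs in the run}\}.\]
Then $\sor=a_{\mathbf{0}}\leq q_0$. Let $(s,\bn)$ occur in the run. Line $s$ does not carry halt, and we check that $a_\bn\leq\sigma_s$ in the other four cases.
\begin{itemize}
\item For inc, we have $a_\bn\leq\sI_ia_{\bn+\be_i}\leq\sI_iq_{s'}$.
\item For test, we have $a_\bn\leq\sz_i\wedge q_{s'}$ if $n_i=0$, and $a_\bn=\sD_ia_{\bn-\be_i}\leq\sD_iq_{s''}$ otherwise.
\item For ask, we have $a_\bn\leq\sx\wedge q_{s'}$ if $n_1\in X$, and $a_\bn\leq\neg\sx\wedge q_{s''}$ otherwise.
\item For guess, with guessed value $t$, we have $a_\bn\leq\sJ a_{\bn+t\be_1}\leq\sJ q_{s'}$.
\end{itemize}
Taking joins gives $q_s\leq\sigma_s$ for every $s$. So $q_0,\dots,q_m$ satisfy $\rho$, a contradiction.
\end{proof}

\begin{remark}\label{rem:abstract}
The proof of Part 3 makes almost no use of the definitions of $\nu,\sN,\sx,\sI_i,\sD_i,\sJ$. It needs only that $\Box$ expresses full measure for a measure adapted to $w$, that $\sD_i\theta$ implies $\sN$, and that the variables used in these definitions are held fixed and differ from $q,q',q_0,\dots,q_m$.
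\end{remark}

\section{The Thomason and Blok Theorems}\label{sec:main}

Fix a $\Sigma^1_2$-complete set $S\subseteq\N$, and write $S=\{\ell\mid\exists Z\in2^\N\ H(\ell,Z)\}$ with $H$ in $\Pi^1_1$. The set of all sequences $1^\ell0Z$ with $H(\ell,Z)$ is $\Pi^1_1$, so it equals $W_{R_S}$ for some recursive $R_S$. Thus $\ell\in S$ if and only if some member of $W_{R_S}$ begins with $1^\ell0$.

Given a formula $\gamma$ that is not valid, apply Section~\ref{sec:code} to $R_S$ and $\gamma$, and put
\[\eta_\ell:=\beta_0\wedge\dots\wedge\beta_{\ell-1}\wedge\neg\beta_\ell,\qquad\varphi_\ell:=\delta\wedge(\nu\to\eta_\ell).\]
These formulas are computable from $\ell$.

\begin{lemma}\label{lem:switch}
\begin{enumerate}
\item If $\ell\in S$, then some $\fG_X$ validates $\varphi_\ell$, and validates neither $\gamma$ nor $\neg(\nu\wedge\eta_\ell)$.
\item If $\ell\notin S$, then $\delta\Vdash\neg(\nu\wedge\eta_\ell)$, and in every process $\varphi_\ell$ is valid exactly at the absorbing states.
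\end{enumerate}
\end{lemma}
\begin{proof}
For Part 1, take $X\in W_{R_S}$ beginning with $1^\ell0$, and use Lemmas~\ref{lem:tree}, \ref{lem:meaning} and~\ref{lem:intended}.

For Part 2, Proposition~\ref{prop:decode}(3) shows that $\nu\wedge\eta_\ell$ is never true at a state where $\delta$ is valid. This is the first claim. It also shows that $\neg\nu$ is valid at every state where $\varphi_\ell$ is valid. Such a state is absorbing by Proposition~\ref{prop:decode}(2). The converse follows from Proposition~\ref{prop:decode}(1).
\end{proof}

\begin{theorem}[Thomason theorem for $\PL$]\label{thm:thomason}
The relation $\varphi\Vdash\psi$ between formulas is $\Pi^1_2$-complete. Moreover, there is a single formula $\delta$ such that $\{\psi\mid\delta\Vdash\psi\}$ is $\Pi^1_2$-complete.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For hardness, take any $\gamma$ that is not valid. By Lemma~\ref{lem:switch}, $\delta\Vdash\neg(\nu\wedge\eta_\ell)$ if and only if $\ell\notin S$.
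\end{proof}

By Shoenfield's absoluteness theorem, forcing cannot change whether $\varphi\Vdash\psi$. For Kripke frames, by contrast, Thomason's reduction yields an instance of frame consequence equivalent to the continuum hypothesis.

\begin{theorem}\label{thm:rice}
Let $\cC$ be a P-definable class.
\begin{enumerate}
\item If $\cC$ is empty or is the class of all processes, then $\{\varphi\mid\cC_\varphi=\cC\}$ is decidable.
\item If $\cC$ is nontrivial, then $\{\varphi\mid\cC_\varphi\subseteq\cC\}$ is $\Pi^1_2$-hard. It is $\Pi^1_2$-complete if $\cC$ is also defined by a recursive set of formulas.
\item If $\cC$ is nontrivial and defined by a single formula, then $\{\varphi\mid\cC_\varphi=\cC\}$ is $\Pi^1_2$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
A formula defines the class of all processes if and only if it is valid. This is decidable, since the proof of Lemma~\ref{lem:tree} bounds the size of a refuting tree, and the existence of suitable weights is a question of linear real arithmetic. By Lemma~\ref{lem:basic}(2), a formula defines the empty class if and only if it is not valid in the one-point process. This is also decidable.

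The upper bounds in Parts 2 and 3 follow from Corollary~\ref{cor:upper}. For hardness, let $\cC=\cC_\Gamma$ be nontrivial. Some $\gamma\in\Gamma$ is not valid, and we use it to construct the formulas $\varphi_\ell$. Since $\cC$ is nonempty, all members of $\Gamma$ are valid at all absorbing states. So Lemma~\ref{lem:switch} shows that $\cC_{\varphi_\ell}\subseteq\cC$ if and only if $\ell\notin S$.

Finally, let $\Gamma=\{\gamma\}$, and rename the variables of $\gamma$ so that they do not occur in the $\varphi_\ell$. If $\ell\notin S$, then by Lemma~\ref{lem:basic}(3) the formulas $\gamma\vee\varphi_\ell$ and $\gamma$ are valid at the same states. If $\ell\in S$, then some $\fG_X$ validates $\gamma\vee\varphi_\ell$ but not $\gamma$. Hence $\gamma\vee\varphi_\ell$ defines $\cC$ if and only if $\ell\notin S$.
\end{proof}

We now turn to incompleteness. To refute $\delta$ in a given process, it is enough that the oracle read off there has a witness. We shall see that a derivation would have to supply witnesses as a Borel function of the oracle. This need not be possible, by the effective form of a classical theorem of Novikov, whose standard proof we recall.

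\begin{fact}\label{fact:novikov}
There are disjoint $\Pi^1_1$ sets $A_0,A_1\subseteq2^\N$ such that no Borel set contains $A_0$ and is disjoint from $A_1$.
\end{fact}
\begin{proof}
Let $U\subseteq2^\N\times2^\N$ be a $\Pi^1_1$ set whose sections $U_Z$ are all the coanalytic sets. Put $B_i=\{Z_0\oplus Z_1\mid Z_0\oplus Z_1\in U_{Z_i}\}$. By the reduction property of $\Pi^1_1$ \cite{Moschovakis}, there are disjoint $\Pi^1_1$ sets $A_i\subseteq B_i$ with $A_0\cup A_1=B_0\cup B_1$.

Suppose that a Borel set $B$ contains $A_0$ and is disjoint from $A_1$. Choose $Z=Z_0\oplus Z_1$ with $U_{Z_0}=2^\N\setminus B$ and $U_{Z_1}=B$. If $Z\in B$, then $Z\in B_1\setminus B_0\subseteq A_1$. If $Z\notin B$, then $Z\in B_0\setminus B_1\subseteq A_0$. Both cases are impossible.
\end{proof}

\begin{theorem}[Blok dichotomy for $\PL$]\label{thm:blok}
Let $\cC$ be a P-definable class, and let logics be as in Definition~\ref{def:logic}.
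\begin{enumerate}
\item If $\cC$ is empty or is the class of all processes, then exactly one logic defines $\cC$.
\item Otherwise, $\cC$ is defined by $2^{\aleph_0}$ pairwise incomparable incomplete logics. If in addition $\cC$ is defined by a single formula $\gamma$, then it is defined by a single formula $\gamma'$ with $\gamma'\nvdash\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every logic contains the valid formulas, and a logic defining the class of all processes contains no others. For the empty class we argue as in Makinson's theorem (see \cite{CZ}). If a logic $\Lambda$ defines it, then some $\theta\in\Lambda$ is false in the one-point process under some valuation. Substitute $\top$ or $\bot$ for each variable accordingly. By Lemma~\ref{lem:basic}(1), the result is false at every state of every model. So $\Lambda$ contains all formulas. This proves Part 1.

Let $\cC=\cC_\Gamma$ be nontrivial, and choose $\gamma\in\Gamma$ that is not valid. Take $A_0,A_1$ from Fact~\ref{fact:novikov}. The relation ``$i\leq1$ and $Z\notin A_i$'' is $\Sigma^1_1$. So the normal form theorem gives a recursive $R$ such that, for all $I,Z\subseteq\N$ and $i\in\N$,
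\begin{equation}\label{eq:wit}
I\oplus Z\text{ has a witness $Y$ with }Y(0)=i\quad\text{iff}\quad i\leq1\text{ and }Z\notin A_i.
\end{equation}
Apply Section~\ref{sec:code} to $R$ and $\gamma$, and rename the variables of $\Gamma$ so that they differ from $p,q,q',q_0,\dots,q_m$. Since $A_0$ and $A_1$ are disjoint, $W_R$ is empty. By Proposition~\ref{prop:decode}, $\delta$ is therefore valid exactly at the absorbing states. For $I\subseteq\N$ put
\begin{align*}
\Delta_I&=\{\delta\}\cup\{\nu\to\beta_{2j}\mid j\in I\}\cup\{\nu\to\neg\beta_{2j}\mid j\notin I\},\\
\Gamma_I&=\{\theta\vee\chi\mid\theta\in\Gamma,\ \chi\in\Delta_I\},
\end{align*}
and let $\Lambda_I$ be the logic consisting of all finitary $\psi$ with $\Gamma_I\vdash\psi$.

\medskip\noindent
\textbf{Claim 1:} $\Lambda_I$ defines $\cC$, and so does its subset $\{\theta\vee\delta\mid\theta\in\Gamma\}$.

\medskip\noindent
Every process in $\cC$ validates $\Gamma_I$, and hence $\Lambda_I$. Conversely, suppose that some $\theta\in\Gamma$ is not valid at a state $w$. By Lemma~\ref{lem:basic}(2), $w$ is not absorbing, so $\delta$ is not valid at $w$. By Lemma~\ref{lem:basic}(3), neither is $\theta\vee\delta$.

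\medskip
Call a Borel set $B\subseteq2^\N$ \emph{small} if some Borel set contains $A_0\cap B$ and is disjoint from $A_1$. Borel subsets and countable unions of small sets are small, while $2^\N$ is not. Let $\Lambda_I^*$ be the set of infinitary formulas $\theta$ such that, for every Borel map $Z\mapsto v_Z$ from $2^\N$ to the valuations on $G$, the Borel set
\[B_\theta=\{Z\mid\theta\text{ is not valid in the model }\langle\fG_{I\oplus Z},v_Z\rangle\}\]
is small.

\medskip\noindent
\textbf{Claim 2:} $\Lambda_I\subseteq\Lambda_I^*$.

\medskip\noindent
We first check that $\Lambda_I^*$ is closed. Evaluating a substitution instance of $\theta$ under $v_Z$ amounts to evaluating $\theta$ under the valuation given by the truth sets of the substituted formulas. That valuation is again a Borel function of $Z$, so $\Lambda_I^*$ is closed under substitution. If $\theta$ is valid in every model in which all members of a countable set $\Theta\subseteq\Lambda_I^*$ are valid, then $B_\theta\subseteq\bigcup_{\xi\in\Theta}B_\xi$, so $B_\theta$ is small.

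It remains to show that $\Delta_I\subseteq\Lambda_I^*$, since then $\Gamma_I\subseteq\Lambda_I^*$. The members of $\Delta_I$ other than $\delta$ are valid in every $\fG_{I\oplus Z}$, by Lemma~\ref{lem:meaning}. For $\delta$, Lemma~\ref{lem:intended} gives a Borel map that assigns to each $Z\in B_\delta$ a witness $Y_Z$ for $I\oplus Z$. By (\ref{eq:wit}), the Borel set $\{Z\in B_\delta\mid Y_Z(0)=1\}$ contains $A_0\cap B_\delta$ and is disjoint from $A_1$. So $B_\delta$ is small.

\medskip\noindent
\textbf{Claim 3:} $\gamma\notin\Lambda_I$, and $\Lambda_{I'}\not\subseteq\Lambda_I$ whenever $I'\neq I$.

\medskip\noindent
Choose $j\in I\triangle I'$, and let $\chi$ be the member of $\Delta_{I'}$ that concerns $\beta_{2j}$. Fix a valuation $v$ that refutes $\gamma$ at the root of $F$ as in Lemma~\ref{lem:tree} and has $v(p)=\{g\}$. By Lemma~\ref{lem:meaning}, $\gamma\vee\chi$ is false at the root in $\langle\fG_{I\oplus Z},v\rangle$ for every $Z$. For the constant map $v_Z=v$ we thus have $B_\gamma=B_{\gamma\vee\chi}=2^\N$. By Claim 2, neither $\gamma$ nor $\gamma\vee\chi$ lies in $\Lambda_I$, whereas $\gamma\vee\chi\in\Lambda_{I'}$.

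\medskip
So the logics $\Lambda_I$ are pairwise incomparable and all define $\cC$. They are incomplete because $\Lambda_I\Vdash\gamma$. If $\Gamma=\{\gamma\}$, then $\gamma'=\gamma\vee\delta$ defines $\cC$ by Claim 1, and $\gamma'\nvdash\gamma$ by Claim 3.
\end{proof}

\subsection{Some Examples}

\begin{example}
The formula $q\to L_1q$ defines the class of processes all of whose states are absorbing. Even for this class it is $\Pi^1_2$-complete to decide whether a given formula defines it. Moreover, some formula defines it from which $q\to L_1q$ cannot be derived.
\end{example}

\begin{example}
The Harsanyi introspection axioms
\[\Gamma_{har}=\{L_rp\to L_1L_rp,\ \ \neg L_rp\to L_1\neg L_rp\mid r\in\mathbb{Q}_0\}\]
hold in the one-point process and fail in the cycle of length two. So it is $\Pi^1_2$-complete to decide whether they are all frame consequences of a given formula, and continuum many incomplete logics define the same class as they do.
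\end{example}

Next we consider the hypothesis of the Goldblatt-Thomason theorem of \cite{CPZ}. Let $\langle\Omega,\Sigma,T\rangle$ be a process, and let $\mathcal{B}$ be a countable Boolean algebra that generates $\Sigma$ and is closed under all $F_r$. An ultrafilter $\fu$ on $\mathcal{B}$ is \emph{nested Archimedean} if it contains $F_{t_1}\cdots F_{t_n}F_r(A)$ whenever it contains $F_{t_1}\cdots F_{t_n}F_s(A)$ for all $s<r$. Here $A\in\mathcal{B}$, $n\geq0$, and the indices range over $\mathbb{Q}_0$. By continuity of measures from above, the ultrafilter of all sets containing a given state has this property.

The \emph{ultrafilter extension} is the process whose states are the nested Archimedean ultrafilters. Its $\sigma$-algebra is generated by the sets $A^*=\{\fu\mid A\in\fu\}$, and its kernel is determined by $T^*(\fu,A^*)=\lim_\fu T(w,A)$. A class is \emph{closed under ultrafilter extensions} if it contains all processes obtained in this way from its members.

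\begin{proposition}\label{prop:ue}
The set of formulas $\varphi$ such that $\cC_\varphi$ is closed under ultrafilter extensions is $\Pi^1_2$-hard. In particular, some class defined by a single formula is not closed under ultrafilter extensions.
\end{proposition}
\begin{proof}
Take $\varphi_\ell$ as in Lemma~\ref{lem:switch}, and put $\varphi'_\ell=\varphi_\ell\wedge(q\to\Box\neg\Box\neg q)$. The new conjunct is valid at absorbing states and in every $\fG_X$.

If $\ell\notin S$, then $\varphi'_\ell$ defines the class of processes all of whose states are absorbing. For such a process, $T^*(\fu,A^*)$ is $1$ if $A\in\fu$ and $0$ otherwise. So all states of the extension are absorbing, and the class is closed.

If $\ell\in S$, then some $\fG_X$ validates $\varphi'_\ell$. Let $\mathcal{B}$ be the least Boolean algebra on $G$ that contains the singletons and is closed under all $F_r$. Call $A\subseteq G$ \emph{$j$-stable} if, for all $\bn$ with $n_2\geq j$, we have $\bn\in A$ if and only if $\bn+\be_2\in A$. By Definition~\ref{def:G}, if $A$ is $j$-stable, then every $F_r(A)$ is $(j+1)$-stable. So each member of $\mathcal{B}$ is $j$-stable for some $j$, and
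\[\fu=\{A\in\mathcal{B}\mid j\be_2\in A\text{ for all large }j\}\]
is an ultrafilter containing no singleton. If $A$ is $j$-stable, then for every $s$ the set $F_{t_1}\cdots F_{t_n}F_s(A)$ lies in $\fu$ if and only if it contains the state $(j+n+1)\be_2$. Hence $\fu$ is nested Archimedean.

The measurable set $Q=\bigcup_{w\in G}\{w\}^*$ carries a sub-process of the extension. We have $\fu\notin Q$ and $T^*(\fu,Q)\geq T^*(\fu,\{g\}^*)\geq1/4$. Let $q$ denote the complement of $Q$. Then $\Box\neg q$ is true throughout $Q$, so $q\to\Box\neg\Box\neg q$ is false at $\fu$. Thus the class defined by $\varphi'_\ell$ is not closed.
\end{proof}

\section{Some Variants for Harsanyi Type Spaces}\label{sec:har}

A kernel $T$ is of \emph{Harsanyi type} if $T(w,E)=1$ for every $w$ and every measurable $E$ that contains $\{w'\mid T(w')=T(w)\}$. Such kernels validate $\Gamma_{har}$. Conversely, a kernel on a countably generated space that validates $\Gamma_{har}$ is of Harsanyi type \cite{Zhou14,CPZ}. Indeed, $\{w'\mid T(w')=T(w)\}$ is then a countable intersection of sets $F_r(A)$ and complements of such sets, each containing $w$ and so of $T(w)$-measure $1$.

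A \emph{Harsanyi type space for $n$ agents} is a nonempty measurable space with kernels $T_1,\dots,T_n$ of Harsanyi type. Its language has operators $L_r^{(a)}$ and $P_V^{(a)}$ for each agent $a$. We write $\varphi\Vdash_n\psi$ if $\psi$ is valid in every such space in which $\varphi$ is valid.

\begin{theorem}\label{thm:har}
The relation $\Vdash_1$ is decidable. The relation $\Vdash_2$ is $\Pi^1_2$-complete, already for one fixed premise.
\end{theorem}
\begin{proof}
\emph{One agent.} Suppose that a space validates $\varphi$ and that $\psi$ is false at $w$ under $v$. Let $j$ be the number of variables of $\psi$, and let $\mathcal{A}$ be the finite algebra generated by their values. Put
\[E=\{y\mid T(y,A)=T(w,A)\text{ for all }A\in\mathcal{A}\}.\]
By the Harsanyi condition, $E$ carries a sub-process containing $w$. Send each state of $E$ to the atom of $\mathcal{A}$ in which it lies. This is a morphism onto a process with at most $2^j$ states and a constant kernel, which is of Harsanyi type. By Lemma~\ref{lem:basic}, that process validates $\varphi$ but not $\psi$. The existence of such a finite process is expressed by a sentence of linear real arithmetic, so it is decidable.

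\medskip\noindent
\emph{Two agents, upper bound.} Lemmas~\ref{lem:basic}(1), \ref{lem:null}, \ref{lem:desc} and~\ref{lem:sat}, Proposition~\ref{prop:borel} and Corollary~\ref{cor:upper} hold for two kernels with the same proofs. Morphisms, sub-processes and adapted measures must now respect both kernels, and $\fK$ has one kernel for each agent. The iterates $T^n$ and $\tau^n$ are taken for the average of the two kernels, whose certainty operator is $L_1^{(1)}\theta\wedge L_1^{(2)}\theta$.

Let $\Gamma$ consist of $\varphi$ and the axioms $\Gamma_{har}$ for both agents. Standard Borel spaces are countably generated, so Proposition~\ref{prop:borel} shows that $\varphi\Vdash_2\psi$ if and only if $\Gamma\Vdash\psi$. Hence $\Vdash_2$ is $\Pi^1_2$.

\medskip\noindent
\emph{Two agents, hardness.} Take the processes $\fG_X$ constructed for $R_S$ and any formula that is not valid. Call the elements of $G$ \emph{vertices}, and the pairs $(w,w')$ with $T_X(w,\{w'\})>0$ \emph{edges}. Let $\mathfrak{H}_X$ be the countable space of all vertices and edges, with all subsets measurable. Each agent has a partition into cells, and uses one distribution at all states of a cell.
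\begin{itemize}
\item A cell of agent 1 consists of a vertex $w$ and the edges leaving it. The vertex has probability $1/2$, and the edge $(w,w')$ has probability $T_X(w,\{w'\})/2$.
\item A cell of agent 2 consists of a vertex $w'$ and the edges entering it, among them $(h,w')$. The vertex has probability $2/3$, and the edges have positive probabilities summing to $1/3$.
\end{itemize}
Both kernels are of Harsanyi type. Redefine $\Box\theta:=(L_1^{(1)}L_1^{(2)})^{d+5}\theta$. With positive probability, a step of $T_1$ followed by a step of $T_2$ can stay in place, can pass between a vertex and an edge leaving it in either direction, and can imitate any move of $\fG_X$. So $d+5$ such rounds lead from every state to every state. Thus in $\mathfrak{H}_X$ the formula $\Box\theta$ again says that $\theta$ is true everywhere.

Let $p'$ be a new variable, and redefine
\[\nu:=\Box P^{(2)}_{\{2/3\}}p'\wedge\neg\Box(p'\to p)\wedge\neg\Box(p'\to\neg p).\]
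In a cell of agent 2, the only subset of probability $2/3$ is the singleton of its vertex. So $\nu$ holds in $\mathfrak{H}_X$ if and only if $v(p')=G$ and $\emptyset\neq v(p)\cap G\neq G$.

Define a translation $\theta\mapsto\theta^\dagger$ that fixes the variables, commutes with the Boolean connectives, and satisfies
\[(L_r\theta)^\dagger=L^{(1)}_{r/2}\big(\neg p'\wedge L^{(2)}_{2/3}\theta^\dagger\big).\]
The formula $L^{(2)}_{2/3}\theta^\dagger$ is true at an edge $(w,w')$ if and only if $\theta^\dagger$ is true at $w'$. If $v(p')=G$, induction therefore shows that the truth set of $p'\wedge\theta^\dagger$ in $\mathfrak{H}_X$ equals the truth set of $\theta$ in $\fG_X$ under the restriction of $v$ to $G$.

Replace each formula $\theta$ among $\sN,\sx,\sI_iq,\sD_iq,\sJ q$ by $p'\wedge\theta^\dagger$. The new operators act on other arguments by substitution for $q$. Build $\sz_i,\sor,\beta_j,\eta_\ell,\alpha$ and $\rho$ from these and the new $\Box$ as before, and put
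\[\delta_H:=\big(\Box q\to(q\wedge\Box L_1^{(1)}q\wedge\Box L_1^{(2)}q)\big)\wedge\big(\nu\to(\alpha\wedge\neg\rho)\big).\]
Whenever $\nu$ holds in $\mathfrak{H}_X$, the equations of Lemma~\ref{lem:meaning}(2) hold for the new formulas. So the proof of Lemma~\ref{lem:intended} shows that $\mathfrak{H}_X$ validates $\delta_H$ for every $X\in W_{R_S}$. If such an $X$ begins with $1^\ell0$, then $\nu\wedge\eta_\ell$ is satisfiable in $\mathfrak{H}_X$.

Conversely, let $\delta_H$ be valid at a state $w$ of any type space. By its first conjunct, the distribution reached from $w$ after $d+5$ rounds is adapted to $w$ for both kernels. By Remark~\ref{rem:abstract}, the proof of Proposition~\ref{prop:decode}(3) applies, with $p$ and $p'$ held fixed. Hence $\nu\wedge\eta_\ell$ can be true at $w$ only if $\ell\in S$. We conclude that $\delta_H\Vdash_2\neg(\nu\wedge\eta_\ell)$ if and only if $\ell\notin S$.
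\end{proof}

\section{Conclusions and further studies}

Although probability logic is decidable, frame consequence between its formulas is $\Pi^1_2$-complete. The same complexity arises in recognizing the definitions of any nontrivial class given by a single formula. The known completeness theorems do not extend to arbitrary axioms, even with infinitary substitutions and all rules with countably many premises that preserve validity in models. Every nontrivial definable class is defined by continuum many logics that are incomplete in this strong sense.

Two questions remain open here. The first is the least modal depth, and the least number of variables, at which $\Pi^1_2$-hardness and incompleteness occur. The second is whether Theorems~\ref{thm:rice} and~\ref{thm:blok} have analogues within the class of Harsanyi type spaces for two agents. Our simulation needs the extra variable $p'$ to mark the vertices, so it does not settle this.

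\end{document}
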